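\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{{\mathscr E}}
\newcommand{\J}{{\mathscr J}}
\newcommand{\CC}{{\mathscr C}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}
\noindent\rule{\textwidth}{1pt}

\vspace*{5mm}
\noindent{\bf\large Local minima in infinite horizon control problems:\\[1mm]
the exact condition on the linearization for the natural\\[1mm] transversality conditions}

\vspace*{15mm}
\noindent{\bf Preface}

\medskip\noindent
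Tauchnitz \cite{T} derives necessary conditions for weak local minima over an infinite horizon, including the ``natural'' transversality conditions, from a contraction condition on the linearized dynamics. This paper determines the condition that should stand in its place.

We work in a tube of radius $\gamma/\nu(t)$ around the reference trajectory. We assume that the linearization is bounded, that the dynamics are uniformly differentiable in the state, and that the cost has a majorant $L$ of subexponential growth. Our \emph{compensation condition} (C) asks that, for large times, the linearized and convexified control system can keep its state bounded against every small bounded disturbance. It yields a maximum principle in which the weighted adjoint $p/\nu$ is estimated pointwise by an exponential average of $L$ and a decaying term.

The main result is that (C) is also necessary. Without state constraints, (C) holds if and only if every local minimum of every such problem with the given linearization at infinity and with integrable $L$ has a multiplier with integrable $p/\nu$. We prove corresponding equivalences for $p/\nu\in L_q$ and for $p/\nu\to0$, each for a stated class of problems. We also give an equivalent test by limit systems. For state constraints, a strengthened form of (C) gives nontrivial multipliers with no mass at infinity; there we prove sufficiency only.

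\newpage
\tableofcontents
\newpage

\section{Local minima over an infinite horizon}

Over an infinite horizon the maximum principle lacks a boundary condition for the adjoint. Halkin \cite{Halkin} showed that the obvious candidate $p(t)\to0$ can fail. Since then many sufficient conditions for this and related relations have been found.

Michel \cite{Michel} obtains $p(t)\to0$ for certain discounted problems whose velocities fill a neighbourhood of the origin. Smirnov \cite{Smirnov} describes the adjoint through its Lyapunov exponent. Aseev \& Kryazhimskii \cite{AK} and Aseev \& Veliov \cite{AV} represent the adjoint by a Cauchy-type formula. They require the discount to dominate the growth of neighbouring trajectories. Khlopin \cite{Khlopin} dispenses with asymptotic assumptions and obtains an inclusion for $p(0)$, which does not assert decay. Faulwasser \& Kellett \cite{FK} prove convergence of the adjoint for strictly dissipative problems, and Bosi, Desmarchelier \& Pham \cite{BDP} treat scalar concave models. State constraints are handled by Basco, Cannarsa \& Frankowska \cite{BCF} under an inward pointing condition, and by Tauchnitz \cite{T2} for dynamics that are integrable along the optimal process.

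The functional analytic approach goes back to Brodskii \cite{Brodskii} and, in weighted spaces, to Pickenhain \cite{Pickenhain}. The work closest to ours is \cite[Theorem 3.1]{T}. It concerns nonlinear dynamics $\dot x=\varphi(t,x,u)$, a convex control set and a weight $e^{-at}$, $a>0$, with
\begin{equation}\label{contr}
q_0:=\sup_{t\ge0}\int_0^te^{-a(t-s)}\big\|\varphi_x\big(s,x_*(s),u_*(s)\big)\big\|\,ds<1 .
\end{equation}
It asserts the adjoint equation, a variational inequality, and
\begin{equation}\label{natural}
\int_0^\infty e^{at}|p|^2dt<\infty,\quad e^{at}|p(t)|^2\to0,\quad
\la p(t),x(t)\ra\to0\ \text{ for all }x\in W^1_2(\R_+,\R^n;e^{-at}).
\end{equation}
Condition \eqref{contr} forces the tube to grow faster than every solution of the variational equation. As observed in \cite{T}, this excludes even a scalar linear-quadratic regulator. Moreover, minimality must be understood in the weighted sense for that theorem to hold (Example \ref{exliteral}).

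We ask for which linearizations the natural transversality conditions are valid for all costs in a given class. To our knowledge this has not been determined before. Theorem \ref{main} gives a sufficient condition, and Theorem \ref{char} shows that it is necessary. The condition allows unstable modes that cannot be controlled, as well as neutral oscillations controlled from one side only. In the weighted setting of \cite{T} it says exactly that $a$ lies outside the dichotomy spectrum of $\varphi_x$, whereas \eqref{contr} places $a$ to the right of the whole spectrum. Section \ref{secstate} adds state constraints.

Several ingredients are classical. Condition (C) is a version at infinity of Robinson's regularity condition \cite{Robinson}. Without controls it is Perron's admissibility condition \cite{Coppel,MS}. The combination of mixed controls, a Lyusternik iteration and separation follows Ioffe \& Tikhomirov \cite{IT}. Nontriviality of the separating functional is obtained as for the compactly epi-Lipschitz sets of Borwein \& Str\'ojwas \cite{BS}. Exponential localization is familiar from turnpike theory \cite{GSS}. The limit system test is modelled on the Favard--Mukhamadiev theory of linear equations \cite{Mukhamadiev}, and the eigenvector test on Brammer's controllability criterion \cite{Brammer}.

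\section{Formulation of the problem}

We consider
\begin{align}
&J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty\omega(t)f\big(t,x(t),u(t)\big)\,dt\to\inf,\label{P1}\\
&\dot x(t)=\varphi\big(t,x(t),u(t)\big),\qquad x(0)=x_0\in\R^n,\label{P2}\\
&u(t)\in U\subseteq\R^m,\label{P3}\\
&g_j\big(t,x(t)\big)\le0\quad\text{for all }t\in\R_+,\quad j=1,\dots,l.\label{P4}
\end{align}
The set $U\ne\emptyset$ is arbitrary. The constraints \eqref{P4} are absent until Section \ref{secstate}. A process is \emph{admissible} if $u$ is measurable, $x$ is locally absolutely continuous, and the constraints hold, the differential equation almost everywhere. We fix an admissible process $(x_*,u_*)$ and write $\varphi[t]$, $\varphi_x[t]$, $f[t]$, $f_x[t]$ for values along it.
\begin{enumerate}
\item[(A$_0$)] The function $\omega\ge0$ is measurable. The weight $\nu>0$ is locally absolutely continuous with $\dot\nu/\nu\in L_\infty$. The radius $\varrho:\R_+\to(0,\infty]$ is measurable.
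\end{enumerate}
With some $\gamma\in(0,1]$ put
$$V(t)=\{u\in U: |u-u_*(t)|<\varrho(t)\},\quad
W=\{(t,x,u):\nu(t)|x-x_*(t)|<\gamma,\ u\in V(t)\}.$$
\begin{enumerate}
\item[(A$_1$)] The maps $f,\varphi$ are Lebesgue--Borel measurable. On $W$ they are continuous in $u$ and continuously differentiable in $x$.
\item[(A$_2$)] There are a constant $C_0$, a nondecreasing function $\mathfrak m$ with $\mathfrak m(0+)=0$, and a function $L\ge0$ with $\int_0^\infty e^{-\theta t}L\,dt<\infty$ for all $\theta>0$, such that on $W$
\begin{gather*}
\nu(t)\big|\varphi(t,x_*(t),u)-\varphi[t]\big|\le C_0,\qquad \|\varphi_x(t,x,u)\|+|\dot\nu(t)/\nu(t)|\le C_0,\\
\big\|\varphi_x(t,x,u_*(t))-\varphi_x[t]\big\|\le\mathfrak m\big(\nu(t)|x-x_*(t)|\big),\\
\omega(t)\big|f(t,x_*(t),u)-f[t]\big|\le L(t),\qquad \omega(t)|f_x(t,x,u)|\le L(t)\nu(t).
\end{gather*}
\end{enumerate}
We call $(x_*,u_*)$ a \emph{$(\nu,\varrho)$-local minimum} if, for some $\varepsilon_0>0$,
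$$\int_0^\infty\omega(t)\big(f(t,x(t),u(t))-f[t]\big)\,dt\ge0$$
for every admissible process with $\nu|x-x_*|\le\varepsilon_0$ and $u(t)\in V(t)$ a.e.\ for which this integral converges absolutely. The choice $\nu\equiv1$ gives weak local minima when $\varrho$ is a small constant, and strong local minima when $\varrho\equiv\infty$. The integral \eqref{P1} itself may diverge.

The \emph{linearization} of the problem is the pair
$$A(t)=\varphi_x[t]+\frac{\dot\nu(t)}{\nu(t)}I,\qquad
K(t)=\overline{\rm conv}\,\big\{\nu(t)\big(\varphi(t,x_*(t),u)-\varphi[t]\big):u\in V(t)\big\}.$$
The \emph{compensation condition} is the following.
\begin{enumerate}
\item[(C)] There are $T\ge0$ and $\delta>0$ such that, for every measurable $h$ with $|h(t)|\le\delta$, the inclusion
$$\dot y(t)\in A(t)y(t)+K(t)+h(t)$$
has a solution on $[T,\infty)$ with $|y(t)|\le1$.
\end{enumerate}
The initial value $y(T)$ is free and may depend on the whole function $h$.

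A \emph{control} will mean a measurable selection of $V(\cdot)$. Take a dense sequence $(c_i)$ in $U$. Put $\bar u_i(t)=c_i$ if $c_i\in V(t)$, and $\bar u_i(t)=u_*(t)$ otherwise. The values of these controls are dense in each $V(t)$. Hence the support function
\begin{equation}\label{supp}
S(t,\xi)=\max_{v\in K(t)}\la\xi,v\ra=\sup_i\,\nu(t)\big\la\xi,\varphi(t,x_*(t),\bar u_i(t))-\varphi[t]\big\ra
\end{equation}
is measurable in $t$. It is nonnegative and $C_0$-Lipschitz in $\xi$.

Finally, let $I_k=[k,k+1)$. For $1\le q\le\infty$ let $[\phi]_q$ denote the $\ell_q$-norm of the sequence $\big(\int_{I_k}|\phi|\,dt\big)_{k\ge0}$. Then $[\phi]_1=\|\phi\|_{L_1}$ and $[\phi]_q\le\|\phi\|_{L_q}$.

\section{An optimality principle and its exact range}
\subsection{Necessary optimality conditions}

Let $H(t,x,u,p,\lambda_0)=\la p,\varphi(t,x,u)\ra-\lambda_0\omega(t)f(t,x,u)$. A \emph{multiplier} is a nonzero pair $(\lambda_0,p)$, with $\lambda_0\ge0$ and $p$ locally absolutely continuous, such that for almost all $t$
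\begin{gather}
\dot p(t)=-\varphi_x^\top[t]\,p(t)+\lambda_0\omega(t)f_x[t],\label{adj}\\
H\big(t,x_*(t),u_*(t),p(t),\lambda_0\big)=\max_{u\in V(t)}H\big(t,x_*(t),u,p(t),\lambda_0\big).\label{max}
\end{gather}

\begin{theorem}\label{main}
Assume {\rm(A$_0$)--(A$_2$)} and {\rm(C)}, and put $\theta=\delta/2$. If $(x_*,u_*)$ is a $(\nu,\varrho)$-local minimum of \eqref{P1}--\eqref{P3}, then it has a multiplier with
\begin{equation}\label{est}
\frac{|p(t)|}{\nu(t)}\le C\Big(e^{-\theta(t-T)}\frac{|p(T)|}{\nu(T)}+\lambda_0\int_T^\infty e^{-\theta|t-s|}L(s)\,ds\Big),\qquad t\ge T,
\end{equation}
where $C$ depends only on $C_0$ and $\delta$. In particular:
\begin{enumerate}
\item[(a)] if $[L]_q<\infty$, where $1\le q\le\infty$, then $p/\nu\in L_q(\R_+,\R^n)$;
\item[(b)] if $\int_{I_k}L\,dt\to0$, for instance if $L\in L_1$, then $p(t)/\nu(t)\to0$, and hence $\la p(t),x(t)\ra\to0$ whenever $\nu x$ is bounded.
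\end{enumerate}
It suffices that minimality holds among the processes with $\nu(x-x_*)\in W^1_1\cap W^1_\infty$.
\end{theorem}

The converse needs two notions. Keep $n$ and $\nu$ fixed. A \emph{minimum of type $(A,K)$} is a $(\nu,\tilde\varrho)$-local minimum, for some radius $\tilde\varrho$, of any problem of the form \eqref{P1}--\eqref{P3} that satisfies (A$_0$)--(A$_2$) and whose linearization equals $(A(t),K(t))$ for all large $t$.

Extend $A$ and $S$ by zero to $t<0$. A pair $(\hat A,\hat S)$, with $\hat S(t,\cdot)$ $C_0$-Lipschitz, is a \emph{limit system} if for some sequence $t_k\to\infty$
$$A(t_k+\cdot)\to\hat A,\qquad S(t_k+\cdot,\xi)\to\hat S(\cdot,\xi)\quad\text{for every }\xi\in\R^n,$$
in the weak$^*$ topology of $L_\infty(\R)$.

\begin{theorem}\label{char}
Let $(A,K)$ be the linearization along an admissible process satisfying {\rm(A$_0$)--(A$_2$)}, and let $1\le q<\infty$. The following statements are equivalent.
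\begin{enumerate}
\item[(i)] Condition {\rm(C)} holds.
\item[(ii)] Every minimum of type $(A,K)$ whose majorant satisfies $[L]_q<\infty$ has a multiplier with $p/\nu\in L_q$.
\item[(iii)] Every minimum of type $(A,K)$ with $\int_{I_k}L\,dt\to0$ has a multiplier with $p(t)/\nu(t)\to0$.
\item[(iv)] For every bounded measurable scalar function $b$ with $b(t)\to0$, every minimum of type $(A+bI,K)$ with $L\in L_1$ has a multiplier with $p(t)/\nu(t)\to0$.
\item[(v)] No limit system admits a bounded solution $\psi\not\equiv0$ on $\R$ of
\begin{equation}\label{limit}
\dot\psi(t)=-\hat A^\top(t)\psi(t),\qquad \hat S\big(t,\psi(t)\big)=0\quad\text{a.e.}
\end{equation}
\end{enumerate}
If {\rm(C)} fails, then {\rm(ii)--(iv)} fail for global minima of problems that are affine in the state and whose multiplier is unique up to a positive factor. In {\rm(iii)} and {\rm(iv)} the function $p/\nu$ can then be made unbounded.
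\end{theorem}

For a convergent linearization the condition is algebraic.

\begin{corollary}\label{eigen}
Assume {\rm(A$_0$)--(A$_2$)}, $A(t)\to A_\infty$, and $K(t)\to K_\infty$ in the Hausdorff metric. Then {\rm(C)} holds if and only if $A_\infty^\top$ has
\begin{enumerate}
\item[(a)] no real null vector $\xi\ne0$ with $\la\xi,v\ra\le0$ for all $v\in K_\infty$, and
\item[(b)] no complex eigenvector that belongs to a purely imaginary eigenvalue and is orthogonal to $K_\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The only limit system consists of $A_\infty$ and the support function of $K_\infty$. A vector as in (a) is a constant solution of \eqref{limit}. A vector as in (b) gives a periodic solution on taking real or imaginary parts.

Conversely, a solution $\psi\not\equiv0$ of \eqref{limit} that is bounded on $\R$ is a finite sum $\sum_\beta\xi_\beta e^{-i\beta t}$ with $\beta$ real and $A_\infty^\top\xi_\beta=i\beta\xi_\beta$. If its mean value $\xi_0$ is nonzero, then $\xi_0$ is a vector as in (a). Otherwise, for each $v\in K_\infty$, the trigonometric polynomial $\la\psi,v\ra$ is nonpositive with mean zero, so it vanishes. Then each nonzero $\xi_\beta$ is a vector as in (b).
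\end{proof}

We now specialize to the setting of \cite{T}. Its hypotheses include the following.
\begin{enumerate}
\item[(T)] The set $U$ is convex and $a>0$. On the set where $e^{-at}|x-x_*(t)|\le\gamma$ and $|u-u_*(t)|\le\gamma$, the maps $f,\varphi$ are $C^1$, the derivatives $\varphi_x,\varphi_u$ are bounded, $\varphi_x$ is Lipschitz in $x$ with constant $O(e^{-at})$, and $\omega(|f|+e^{at}|f_x|)$ has an integrable majorant.
\end{enumerate}
Let $\Sigma$ be the dichotomy spectrum \cite{SS}, that is, the set of real $a'$ for which $\dot y=(\varphi_x[t]-a'I)y$ has no exponential dichotomy on $\R_+$.

\begin{corollary}\label{source}
Assume {\rm(T)}. Let $0\le a'\le a$, $\nu(t)=e^{-a't}$, and let $\varrho\in(0,\gamma]$ be constant.
\begin{enumerate}
\item[(a)] If $a'\notin\Sigma$, then {\rm(C)} holds. If moreover $(x_*,u_*)$ is a $(\nu,\varrho)$-local minimum, it has a multiplier with $e^{a't}p\in L_1$ and $e^{a't}p(t)\to0$. This multiplier satisfies $\la H_u,u-u_*(t)\ra\le0$ for all $u\in U$ and almost all $t$. For $a'\ge a/2$ it satisfies \eqref{natural}.
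\item[(b)] The contraction condition \eqref{contr} implies $a\notin\Sigma$.
\item[(c)] If $a'\in\Sigma$ and $a'>0$, then {\rm(C)} fails.
\end{enumerate}
\end{corollary}

\begin{proof}
Hypothesis (T) gives (A$_0$)--(A$_2$) with $L\in L_1$.

(a) Since $0\in K(t)$, Theorem \ref{perron} gives (C), and Theorem \ref{main} applies. Differentiating \eqref{max} along segments in $U$ gives the variational inequality. For $a'\ge a/2$ the function $e^{at/2}p$ is integrable and tends to zero, and $e^{-at/2}x$ is bounded for $x\in W^1_2(\R_+,\R^n;e^{-at})$. This gives \eqref{natural}.

(b) Every solution of $\dot y=(\varphi_x[t]-aI)y+h$ satisfies
$$y(t)=e^{-at}y(0)+\int_0^te^{-a(t-s)}\big(\varphi_x[s]y(s)+h(s)\big)\,ds.$$
Taking maxima over bounded intervals, we obtain
\begin{equation}\label{bdd}
(1-q_0)\|y\|_\infty\le|y(0)|+\|h\|_\infty/a .
\end{equation}
Now apply Theorem \ref{perron}.

(c) Here $S(t,\xi)\le{\rm const}\cdot e^{-a't}|\xi|$. If (C) held, then by Lemma \ref{dual} it would also hold for $(A,\{0\})$, with $\delta/2$ and a larger $T$. Theorem \ref{perron} would then give $a'\notin\Sigma$.
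\end{proof}

\begin{example}
The regulator
$$\tfrac12\int_0^\infty e^{-2t}(x^2+u^2)\,dt\to\inf,\qquad\dot x=2x+u,\quad x(0)=2,\quad u\in\R,$$
is shown in \cite[Section 5]{T} to lie outside the scope of that paper. Consider a weak local minimum of finite cost, with $\nu\equiv1$ and constant $\varrho$. Then $K(t)=[-\varrho,\varrho]$, and (C) holds with $y=0$. The majorant $L={\rm const}\cdot e^{-2t}(1+|x_*|+|u_*|)$ is integrable. Condition \eqref{max} allows us to take $\lambda_0=1$ and gives $p=e^{-2t}u_*$. Then \eqref{adj} becomes $\dot u_*=x_*$. The system for $(x_*,u_*)$ has the exponents $1\pm\sqrt2$, and $p\to0$ excludes the larger one. Thus $x_*(t)=2e^{(1-\sqrt2)t}$.
\end{example}

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$, $\dot x_3=x_3+x_1^2$ and $U=[0,1]$. Take $\nu\equiv1$, a constant $\varrho\le1$, and a process with $(x_*(t),u_*(t))\to0$. Then $A_\infty$ has the eigenvalues $\pm i$ and $1$, and $K_\infty=\{0\}\times[0,\varrho]\times\{0\}$. The eigenvectors $(1,\mp i,0)$ of $A_\infty^\top$ are not orthogonal to $K_\infty$, so (C) holds. The limit system has no exponential dichotomy and is not stabilizable.
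\end{example}

\subsection{Proof of the necessary optimality conditions}\label{secproof}

\paragraph{Normalization.}
We use the coordinate $z=\nu(t)(x-x_*(t))$ and put
\begin{align*}
F(t,z,u)&=\frac{\dot\nu(t)}{\nu(t)}z+\nu(t)\big(\varphi(t,x_*(t)+z/\nu(t),u)-\varphi[t]\big),\\
\ell(t,z,u)&=\omega(t)\big(f(t,x_*(t)+z/\nu(t),u)-f[t]\big).
\end{align*}
The dynamics become $\dot z=F(t,z,u)$, $z(0)=0$. Both $F$ and $\ell$ vanish at $(t,0,u_*(t))$, and $F_z(t,0,u_*(t))=A(t)$. We write $\ell_z[t]=\ell_z(t,0,u_*(t))$. For $|z|<\gamma$ and $u\in V(t)$,
$$|F(t,0,u)|\le C_0,\quad\|F_z\|\le C_0,\quad|F|\le2C_0,\qquad|\ell(t,0,u)|\le L,\quad|\ell_z|\le L,\quad|\ell|\le2L.$$
For $\psi=p/\nu$, the conditions \eqref{adj} and \eqref{max} read
\begin{equation}\label{norm}
\dot\psi=-A^\top\psi+\lambda_0\ell_z[t],\qquad\la\psi(t),F(t,0,u)\ra\le\lambda_0\ell(t,0,u)\quad\text{for all }u\in V(t).
\end{equation}
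We set
$$w(t)=e^{-\theta t},\qquad\bar L=\int_0^\infty wL\,dt,\qquad M=(1+\delta T)e^{(C_0+\theta)T},\qquad C_1=M+2+\bar L.$$

\paragraph{Variations.}
A \emph{variation} $\pi$ consists of a locally absolutely continuous function $y$ with $|y|\le Mw$, finitely many controls $u_i$, and numbers $\alpha_i\ge0$ with sum $1$, such that
$$h_\pi:=\frac{\dot y-Ay}{w}-\sum_i\alpha_iF(t,0,u_i)\in L_\infty(\R_+,\R^n).$$
Its cost is
$$c_\pi=\int_0^\infty\Big(\la\ell_z[t],y\ra+w\sum_i\alpha_i\ell(t,0,u_i)\Big)dt,\qquad|c_\pi|\le(M+1)\bar L.$$
In $Y=\R\times\R^n\times L_\infty(\R_+,\R^n)$, normed by the maximum of the three norms, let
$$\CC=\big\{(c,y(0),h_\pi):\pi\text{ a variation},\ c\ge c_\pi\big\}.$$
This set is convex and contains $0$. We first show that $0$ is not an interior point of its closure $\overline\CC$.

A \emph{pair} $(z,u)$ consists of a locally absolutely continuous function $z$ with $|z|<\gamma$ and a control $u$. It need not satisfy the dynamics. For two pairs, with $B=\{t:u(t)\ne u'(t)\}$, put
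$$d\big((z,u),(z',u')\big)=\sup_t\frac{|z(t)-z'(t)|}{w(t)}+\sup_k\frac{{\rm meas}(B\cap I_k)}{w(k)}+\int_BL\,dt .$$
This distance satisfies the triangle inequality. The \emph{size} of a pair is its distance from $(0,u_*)$. For pairs of finite size define
$$R(z,u)=\frac{\dot z-F(t,z,u)}{w},\qquad\J(z,u)=\int_0^\infty\ell(t,z,u)\,dt.$$
Since $|\ell(t,z,u)-\ell(t,z',u')|\le L|z-z'|+4L\chi_B$, this integral converges absolutely, and $\J$ is Lipschitz with respect to $d$ with constant $\bar L+4$.

\begin{lemma}\label{step}
For each $\varepsilon\in(0,1]$ there is $\sigma=\sigma(\varepsilon)\in(0,1]$ with the following property. Let $(z,u)$ have size at most $\sigma$, let $0<s\le\sigma$, and let $\pi$ be a variation. Then there is a pair $(z',u')$ at distance at most $C_1s$ from $(z,u)$ with
\begin{gather*}
z'(0)=z(0)+sy(0),\qquad|z'-z-sy|\le\varepsilon sw,\\
|R(z',u')-R(z,u)-sh_\pi|\le\varepsilon s\ \text{ a.e.},\qquad|\J(z',u')-\J(z,u)-sc_\pi|\le\varepsilon s.
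\end{gather*}
\end{lemma}

\begin{proof}
Assume $(M+2)\sigma<\gamma$. Put $r=(M+1)\sigma$, $\hat z=z+sy$ and $Z=\{u\ne u_*\}$. Then $|z|,|\hat z|\le r$. Let
$$\Phi_i=F(t,\hat z,u_i)-F(t,\hat z,u),\qquad\Phi_i^0=\ell(t,\hat z,u_i)-\ell(t,\hat z,u).$$
Divide each $I_k$ into finitely many intervals of length at most $\sigma sw(k)$. On each of them apply Theorem \ref{lyap} to the functions $(\Phi_i,\Phi_i^0,1,L)$ with the weights $s\alpha_iw$, and to the zero function with the weight $1-sw$. Collecting the pieces gives disjoint sets $B_i\subseteq\R_+$. Put $u'=u_i$ on $B_i$ and $u'=u$ elsewhere. The union $B$ of the $B_i$ satisfies
\begin{equation}\label{Bsize}
{\rm meas}(B\cap I_k)\le sw(k),\qquad\int_BL\,dt=s\bar L.
\end{equation}

Consider the error
$$E=F(t,\hat z,u')-F(t,z,u)-s\dot y+swh_\pi=E_1+E_2,$$
where
\begin{align*}
E_1&=\sum_i(\chi_{B_i}-s\alpha_iw)\Phi_i,\\
E_2&=F(t,\hat z,u)-F(t,z,u)-sAy+sw\sum_i\alpha_i\big(\Phi_i-F(t,0,u_i)\big).
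\end{align*}
We have $|E_1|\le8C_0$, and the integral of $E_1$ over each of the small intervals is zero. By (A$_2$),
$$|E_2|\le sw\big(M\mathfrak m(r)+2C_0r+(2M+1)C_0\chi_Z\big).$$
Since ${\rm meas}(Z\cap I_k)\le\sigma$, it follows for $k\le t\le k+1$ that
$$\Big|\int_k^tE\,d\tau\Big|\le\Omega\,sw(k),\qquad\Omega:=M\mathfrak m(r)+2C_0r+(2M+9)C_0\sigma.$$

Let $\bar E$ be the step function equal to $\int_{I_k}E\,d\tau$ on $I_k$, and define
$$z'(t)=\hat z(t)+\int_0^t(E-\bar E)\,d\tau.$$
The last integral vanishes at the integers. Hence $|\bar E|\le e^\theta\Omega sw$ and $|z'-\hat z|\le2e^\theta\Omega sw$. For small $\sigma$ we have $2e^\theta\Omega\le\varepsilon$. Then $|z'|<\gamma$, the first two assertions hold, and \eqref{Bsize} gives the bound $C_1s$ for the distance. Moreover,
$$w\big(R(z',u')-R(z,u)-sh_\pi\big)=-\bar E+F(t,\hat z,u')-F(t,z',u'),$$
and the right-hand side has norm at most $(1+2C_0)e^\theta\Omega sw$.

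For the cost we decompose
$$\ell(t,\hat z,u')-\ell(t,z,u)-s\la\ell_z[t],y\ra-sw\sum_i\alpha_i\ell(t,0,u_i)$$
in the same way. The part corresponding to $E_1$ is integrable by \eqref{Bsize} and has integral zero. The other part is bounded by $sw\big(M\beta(t,r)+2Lr+(2M+1)L\chi_Z\big)$, where
$$\beta(t,r)=\sup_{|\xi|\le r}|\ell_z(t,\xi,u_*(t))-\ell_z[t]|\le2L(t).$$
Adding the effect of replacing $\hat z$ by $z'$, we obtain
$$|\J(z',u')-\J(z,u)-sc_\pi|\le s\Big(M\int_0^\infty w\beta(t,r)\,dt+2r\bar L+(2M+1)\sigma+2e^\theta\Omega\bar L\Big).$$
Neither $\Omega$ nor this bracket depends on $(z,u)$, $s$ or $\pi$. Both tend to zero with $\sigma$, the integral by dominated convergence.
\end{proof}

\begin{lemma}\label{notint}
If $(x_*,u_*)$ is a $(\nu,\varrho)$-local minimum, then $0\notin{\rm int}\,\overline\CC$.
\end{lemma}

\begin{proof}
Suppose that $\overline\CC$ contains the closed ball of radius $\eta\in(0,1]$ about $0$. Put $\sigma_0=\sigma(\eta/4)$. Call $D=\max\{|z(0)|,\|R(z,u)\|_\infty\}$ the \emph{defect} of a pair. Pairs of defect zero solve the dynamics and the initial condition.

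\emph{Removing a defect.} Let $(z,u)$ have defect $D>0$ and satisfy
\begin{equation}\label{inv}
{\rm size}(z,u)+2C_1D/\eta\le\sigma_0.
\end{equation}
Put $s=D/\eta\le\sigma_0$. The point $-(0,z(0),R(z,u))/s$ has norm $\eta$, so it lies within $\eta/4$ of a point of $\CC$. Apply Lemma \ref{step} with $\varepsilon=\eta/4$ to the corresponding variation. The new pair has defect at most $s\eta/2=D/2$ and lies within $C_1D/\eta$ of the old one. So it again satisfies \eqref{inv}.

We iterate, and keep the pair fixed if its defect becomes zero. The resulting functions $z_k$ converge uniformly. The sets $\{u_{k+1}\ne u_k\}$ have summable measures, so $u_k(t)$ is eventually constant for almost every $t$. Dominated convergence in
$$z_k(t)=z_k(0)+\int_0^t\big(F(\tau,z_k,u_k)+wR(z_k,u_k)\big)\,d\tau$$
shows that the limit pair has defect zero. Its distance from $(z,u)$ is at most $2C_1D/\eta$.

\emph{Lowering the cost.} Let $\varepsilon\in(0,1]$. Choose a point of $\CC$ within $\varepsilon$ of $(-\eta,0,0)$, with variation $\pi$. Apply Lemma \ref{step} to $(0,u_*)$ and $s\le\sigma(\varepsilon)$. We get a pair of size at most $C_1s$ and defect at most $2\varepsilon s$, with $\J\le-(\eta-2\varepsilon)s$. For small $s$ it satisfies \eqref{inv}. Removing its defect gives a pair $(\bar z,\bar u)$ of defect zero with
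\begin{equation}\label{better}
\J(\bar z,\bar u)\le-(\eta-C_2\varepsilon)s,\qquad|\bar z-sy|\le C_2\varepsilon sw,\qquad{\rm size}(\bar z,\bar u)\le C_2s.
\end{equation}
Here $C_2$ is independent of $\varepsilon$ and $s$. Choosing first $\varepsilon$ and then $s$ small contradicts minimality.
\end{proof}

Minimality is used only here. Since $|\bar z|\le C_2sw$ and $|\dot{\bar z}|\le C_0|\bar z|+C_0\chi_{\{\bar u\ne u_*\}}$, we have $\bar z\in W^1_1\cap W^1_\infty$. This accounts for the last sentence of Theorem \ref{main}.

\paragraph{Separation.}
The set $\overline\CC$ may have empty interior. Condition (C) makes up for this. Write elements of $Y^*$ as $\Lambda=(\lambda_0,\xi_0,P)$, so that $\|\Lambda\|=|\lambda_0|+|\xi_0|+\|P\|$.

Let $h\in L_\infty(\R_+,\R^n)$ with $\|h\|_\infty\le\delta$. By (C) there are $\tilde y$ with $|\tilde y|\le1$ and a measurable selection $v$ of $K$ such that $\dot{\tilde y}=A\tilde y+v+h$ on $[T,\infty)$. Extend $\tilde y$ backwards to $[0,T]$ by $\dot{\tilde y}=(A+\theta I)\tilde y+h$. Gronwall's inequality gives $|\tilde y|\le M$.

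By Lemma \ref{mix} there is a finite convex combination $v'=\sum\alpha_iF(t,0,u_i)$ with $|v-v'|\le\delta/4$ on $[T,\infty)$. We take $u_i=u_*$ on $[0,T)$. Together with $y=w\tilde y$ this is a variation, and
$$h_\pi=h+\chi_{[T,\infty)}(v-v'-\theta\tilde y),\qquad\|h_\pi-h\|_\infty\le3\delta/4.$$
Taking the infimum over $h$ gives, for every $\Lambda\in Y^*$,
\begin{equation}\label{coerc}
\inf_\CC\Lambda\le(M+1)\bar L\,|\lambda_0|+M|\xi_0|-\frac\delta4\|P\|.
\end{equation}

By Lemma \ref{notint} there are points $e_k\notin\overline\CC$ with $e_k\to0$. Separating them from $\overline\CC$ gives functionals $\Lambda_k=(\lambda_0^k,\xi_0^k,P^k)$ of norm one with $\inf_\CC\Lambda_k\ge-\|e_k\|$. By \eqref{coerc}, $\liminf(|\lambda_0^k|+|\xi_0^k|)>0$. A weak$^*$ cluster point $\Lambda=(\lambda_0,\xi_0,P)$ therefore satisfies
\begin{equation}\label{sep}
\Lambda\ge0\ \text{ on }\CC,\qquad(\lambda_0,\xi_0)\ne0.
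\end{equation}
Since $(1,0,0)\in\CC$, we have $\lambda_0\ge0$.

\paragraph{The adjoint.}
Let $\psi$ solve the differential equation in \eqref{norm} with $\psi(0)=\xi_0$. Let $y$ be Lipschitz with bounded support. Small positive and negative multiples of $y$, with the control $u_*$, are variations. Thus
$$\lambda_0\int_0^\infty\la\ell_z[t],y\ra\,dt+\la\xi_0,y(0)\ra+P\Big(\frac{\dot y-Ay}{w}\Big)=0.$$
Integrating the derivative of $\la\psi,y\ra$ gives the same identity with $\int_0^\infty\la\psi,\dot y-Ay\ra\,dt$ as its last term. Every $h\in L_\infty$ of bounded support equals $(\dot y-Ay)/w$ for such a $y$, obtained by solving backwards from zero. Hence
\begin{equation}\label{rep}
P(h)=\int_0^\infty w\la\psi,h\ra\,dt\quad\text{for all such }h,\qquad\text{and so}\qquad\int_0^\infty w|\psi|\,dt\le\|P\|.
\end{equation}
Now take $y=0$ and the control equal to $\bar u_i$ on a bounded measurable set $B$ and to $u_*$ elsewhere. By \eqref{sep} and \eqref{rep},
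$$\int_Bw\big(\lambda_0\ell(t,0,\bar u_i)-\la\psi,F(t,0,\bar u_i)\ra\big)\,dt\ge0.$$
As $B$ and $i$ are arbitrary, continuity in $u$ gives the inequality in \eqref{norm} for almost all $t$. So $(\lambda_0,\nu\psi)$ is a multiplier.

\paragraph{The estimate.}
Apply (C) to $h=-\delta\psi/|\psi|$, with $h=0$ where $\psi=0$. This gives $\dot y=Ay+v+h$ with $|y|\le1$ and $v(t)\in K(t)$. By \eqref{norm} we have $\la\psi,v\ra\le\lambda_0L$, and therefore
\begin{equation}\label{diff}
\frac d{dt}\la\psi,y\ra=\lambda_0\la\ell_z[t],y\ra+\la\psi,v\ra-\delta|\psi|\le2\lambda_0L-\delta|\psi|.
\end{equation}
Fix $\tau\ge T$ and put $\kappa(t)=e^{-\theta|t-\tau|}$. Since $|\dot\kappa|\le\theta\kappa$ and $\delta=2\theta$,
$$\frac d{dt}\big(\kappa\la\psi,y\ra\big)\le\kappa\big(2\lambda_0L-\theta|\psi|\big).$$
By \eqref{rep}, $\kappa|\psi|$ tends to zero along some sequence of times tending to infinity. Integrating up to these times gives
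\begin{equation}\label{intest}
\theta\int_T^\infty\kappa|\psi|\,dt\le\kappa(T)|\psi(T)|+2\lambda_0\int_T^\infty\kappa L\,dt.
\end{equation}
The adjoint equation also gives
\begin{equation}\label{point}
|\psi(\tau)|\le\int_\tau^{\tau+1}\big((1+C_0)|\psi|+\lambda_0L\big)\,dt.
\end{equation}
As $\kappa\ge e^{-\theta}$ on $[\tau,\tau+1]$, these two inequalities prove \eqref{est}.

By \eqref{est}, the sequence $\sup_{I_k}|\psi|$ is bounded by a constant multiple of
$$e^{-\theta k}+\sum_je^{-\theta|k-j|}\int_{I_j}L\,dt.$$
Convolution with a summable sequence preserves $\ell_q$ and the space of null sequences. This proves (a) and (b), and with them Theorem \ref{main}.\hfill$\blacksquare$

\subsection{Proof of the characterization}\label{secchar}

For a locally Lipschitz function $\psi$ and a bounded measurable scalar function $b$ put
\begin{equation}\label{Edef}
\E_b[\psi](t)=\big|\dot\psi(t)+A^\top(t)\psi(t)+b(t)\psi(t)\big|+S\big(t,\psi(t)\big).
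\end{equation}
Appendix \ref{appdual} expresses (C), and its failure, in terms of this quantity.

\paragraph{(i) implies (ii), (iii) and (iv).}
Condition (C) concerns large times only, so (ii) and (iii) follow from Theorem \ref{main}. If $b(t)\to0$, then by Lemma \ref{dual} condition (C) passes from $(A,K)$ to $(A+bI,K)$, with $\delta/2$ and a larger $T$. This gives (iv).

\paragraph{A problem with a prescribed adjoint.}
Let $\psi_*$ be locally Lipschitz, and let it vanish on $[0,1]$ and at a sequence of times tending to infinity. Let $b$ be bounded and measurable, and put $r=\dot\psi_*+A^\top\psi_*+b\psi_*$. In the coordinate $z=\nu x$, with the control $(u,\tilde u)\in U\times\R^n$, consider
\begin{equation}\label{model}
\begin{gathered}
\int_0^\infty\Big(\la r(t),z\ra+\max\big\{0,\la\psi_*(t),F(t,0,u)\ra\big\}\Big)dt\to\inf,\\
\dot z=\big(A(t)+b(t)I\big)z+F(t,0,u)+\chi_{[0,1]}(t)\tilde u,\qquad z(0)=0.
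\end{gathered}
\end{equation}
The reference process is $z=0$, $(u,\tilde u)=(u_*,0)$. The radius is $\min\{\varrho,1\}$ on $[0,1]$ and $\varrho$ afterwards. Then (A$_0$)--(A$_2$) hold with $L=\E_b[\psi_*]$, and the linearization is $(A+bI,K)$ for $t>1$.

Along every admissible process the integrand is at least $\frac d{dt}\la\psi_*,z\ra$. Its integral over $[0,t]$ is therefore nonnegative whenever $\psi_*(t)=0$. So the reference process, which has cost zero, is a global minimum.

Let $(\lambda_0,\nu\psi)$ be any multiplier. Maximization in $\tilde u$ forces $\psi=0$ on $[0,1]$. The adjoint equation $\dot\psi=-A^\top\psi-b\psi+\lambda_0r$ then gives $\psi=\lambda_0\psi_*$, and hence $\lambda_0>0$. The pair $(1,\nu\psi_*)$ does satisfy \eqref{adj} and \eqref{max}. Thus it is the only multiplier up to a positive factor.

\paragraph{Each of (ii), (iii), (iv) implies (i).}
Suppose that (C) fails. For $k\ge1$ take $\phi_k,b_k$ from Lemma \ref{bump} with $\beta=2^{-k}$. Choose them successively so that the support of $\phi_k$ lies in $(k,\infty)$ and begins at least $2$ units after the end of the previous support.

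For $1\le q\le\infty$ put $b=0$ and $\psi_*=\sum_kk\,\phi_k/[\phi_k]_q$. By \eqref{bumpq}, the $k$-th summand of $L=\E_0[\psi_*]$ has $[\,\cdot\,]_q$-norm at most $2k2^{-k}$. Hence $[L]_q<\infty$ and $\int_{I_j}L\,dt\to0$. But $\|\psi_*\|_{L_q}\ge[\psi_*]_q=\infty$. So problem \eqref{model} violates (ii) when $q<\infty$, and it violates (iii) when $q=\infty$.

For (iv) put $\psi_*=\sum_kk\,\phi_k$. Let $b=b_k$ on the support of $\phi_k$ and $b=0$ elsewhere. Then $b(t)\to0$ and $\int\E_b[\psi_*]\,dt\le\sum_kk2^{-k}<\infty$, while $\psi_*$ is unbounded.

\paragraph{(i) is equivalent to (v).}
Every sequence $t_k\to\infty$ has a subsequence that generates a limit system. To see this, use weak$^*$ compactness and a diagonal argument for rational $\xi$, and extend $\hat S$ by Lipschitz continuity. Along such a subsequence, suppose that continuous functions $\psi_k$ converge to $\psi$ locally uniformly. Then on every bounded interval
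\begin{equation}\label{pass}
\int A^\top(t_k+t)\psi_k\,dt\to\int\hat A^\top\psi\,dt,\qquad\int S(t_k+t,\psi_k)\,dt\to\int\hat S(t,\psi)\,dt.
\end{equation}
This follows by approximating $\psi$ uniformly by step functions. Note also that $\hat S\ge0$.

Suppose that (C) fails. Take the functions $\phi_k$ above and points $t_k$ at which $|\phi_k|$ is maximal. Then $t_k\to\infty$ and $|\phi_k(t_k)|\ge1$. Put $\psi_k=\phi_k(t_k+\cdot)/|\phi_k(t_k)|$, so that $|\psi_k|\le1=|\psi_k(0)|$. By \eqref{bumpq} with $q=\infty$,
$$\psi_k(t)=\psi_k(0)-\int_0^tA^\top(t_k+s)\psi_k(s)\,ds+o(1),\qquad\int_0^tS\big(t_k+s,\psi_k(s)\big)\,ds=o(1),$$
locally uniformly in $t\in\R$. By the Arzel\`a--Ascoli theorem and \eqref{pass}, a subsequence converges to a bounded solution of \eqref{limit} with $|\psi(0)|=1$. So (v) fails.

Conversely, assume (C), and let $\psi$ be a bounded solution of \eqref{limit} for the limit system generated by $(t_k)$. Let $\psi_k$ solve $\dot\psi_k=-A^\top(t_k+t)\psi_k$ with $\psi_k(0)=\psi(0)$. The Arzel\`a--Ascoli theorem, \eqref{pass} and uniqueness for the limit equation give $\psi_k\to\psi$ locally uniformly. Let $\chi\ge0$ be Lipschitz with compact support. For large $k$ we may insert $(\chi\psi_k)(\cdot-t_k)$ in \eqref{dualineq}. In the limit,
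$$\delta\int_\R\chi|\psi|\,dt\le\int_\R|\dot\chi|\,|\psi|\,dt.$$
Take $\chi=\max\{0,e^{-\delta|t|/2}-c\}$ and let $c\downarrow0$. The finite number $X=\int_\R e^{-\delta|t|/2}|\psi|\,dt$ then satisfies $\delta X\le\delta X/2$. Hence $\psi\equiv0$. This completes the proof of Theorem \ref{char}.\hfill$\blacksquare$

\subsection{On the normal form}

Condition (C) alone does not exclude $\lambda_0=0$. The following variant of an example of Halkin \cite{Halkin} shows this.

\begin{example}
Minimize $\int_0^\infty e^{-t}u\,dt$ subject to $\dot x=x+u^2$, $x(0)=0$, $u\in\R$, with $\nu\equiv\varrho\equiv1$. The zero process is the only admissible process with bounded trajectory, so it is a local minimum. Condition (C) holds because $A=1$. The function $pu^2-\lambda_0e^{-t}u$ has a local maximum at $u=0$ only if $\lambda_0=0$.
\end{example}

\begin{proposition}\label{normal}
In Theorem \ref{main}, suppose that every $\xi$ near $0$ is the initial value $y(0)$ of a bounded solution of $\dot y\in A(t)y+K(t)$ on $\R_+$. Then $\lambda_0>0$.
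\end{proposition}

\begin{proof}
Let $\lambda_0=0$. Then $\psi=p/\nu$ tends to zero by \eqref{est}, and $\la\psi,y\ra$ is nonincreasing by \eqref{norm}. So $\la\psi(0),\xi\ra\ge0$ for all small $\xi$. Hence $\psi\equiv0$, a contradiction.
\end{proof}

Assume (T) and \eqref{contr}, with $\nu=e^{-at}$. By \eqref{bdd} the proposition applies, so we may take $\lambda_0=1$. Also $\nu Y_*$ is bounded, where $Y_*$ is a fundamental matrix of $\dot y=\varphi_x[t]y$. Hence $Y_*^\top p\to0$, and \eqref{adj} gives the formula of \cite{AK,AV}:
$$Y_*^\top(t)p(t)=-\int_t^\infty\omega(s)Y_*^\top(s)f_x[s]\,ds.$$
For $(\nu,\varrho)$-local minima, the additional hypothesis (S) in \cite[Section 3.3]{T} is therefore not needed.

\subsection{Sufficient conditions}

The classical argument of Mangasarian and Arrow (see \cite{SeSy}) applies to the multipliers above.

\begin{proposition}
Assume {\rm(A$_0$)--(A$_2$)}. Let $(1,p)$ be a multiplier with $p(t)/\nu(t)\to0$. Suppose that for almost all $t$ the function $x\mapsto\sup_{u\in V(t)}H(t,x,u,p(t),1)$ is concave on the ball $\nu(t)|x-x_*(t)|<\gamma$. Then $(x_*,u_*)$ is a $(\nu,\varrho)$-local minimum of \eqref{P1}--\eqref{P3}.
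\end{proposition}

\begin{proof}
The concave function dominates $H(t,\cdot,u_*(t),p(t),1)$ and agrees with it at $x_*(t)$. Its supergradient there is therefore $H_x=-\dot p(t)$. Along any admissible process in $W$ this gives
$$\omega(t)\big(f(t,x,u)-f[t]\big)\ge\frac d{dt}\la p,x-x_*\ra.$$
Integrate and use $|\la p,x-x_*\ra|\le\gamma|p|/\nu\to0$.
\end{proof}

\section{The problem with state constraints}\label{secstate}

In \cite[Theorem 4.1]{T} the measures attached to \eqref{P4} live on $[0,\infty]$. As pointed out there, an atom at infinity can be the only nonzero multiplier, and the conditions then say nothing about the process. A strengthened compensation condition rules this out. Put
$$\Gamma_j(t)=\nu(t)g_j\big(t,x_*(t)\big)\le0,\qquad G_j(t)=g_{jx}\big(t,x_*(t)\big).$$
\begin{enumerate}
\item[(A$_3$)] On the tube $\nu(t)|x-x_*(t)|<\gamma$, the functions $g_j$ and $g_{jx}$ are continuous, $|g_{jx}|\le C_0$, and $|g_{jx}(t,x)-G_j(t)|\le\mathfrak m\big(\nu(t)|x-x_*(t)|\big)$.
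\item[(C$_g$)] Condition (C) holds, and its solutions can be chosen so that $\Gamma_j(t)+\la G_j(t),y(t)\ra\le-\delta$ for all $t\ge T$ and all $j$.
\end{enumerate}

\begin{theorem}\label{state}
Assume {\rm(A$_0$)--(A$_3$)} and {\rm(C$_g$)}. Let $(x_*,u_*)$ be a $(\nu,\varrho)$-local minimum of \eqref{P1}--\eqref{P4}. Then there are $\lambda_0\ge0$, a left continuous function $p$ of locally bounded variation, and nonnegative Radon measures $\mu_j$ concentrated on $\{t\in\R_+:g_j(t,x_*(t))=0\}$, such that
\begin{enumerate}
\item[(a)] $\lambda_0+|p(0)|+\sum_j\mu_j([0,T+1])>0$;
\item[(b)] the maximum condition \eqref{max} holds almost everywhere, and
$$p(t)=p(0)-\int_0^tH_x\big(s,x_*(s),u_*(s),p(s),\lambda_0\big)\,ds+\sum_j\int_{[0,t)}\nu G_j\,d\mu_j;$$
\item[(c)] the estimate \eqref{est} holds with $\sum_j\mu_j([t,t+1])$ added to its left-hand side.
\end{enumerate}
In particular, if $L\in L_1$, then the measures $\mu_j$ are finite, $p/\nu\in L_1$ and $p(t)/\nu(t)\to0$.
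\end{theorem}

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$ and $x_1\ge0$. This constraint has order two, and the inward pointing condition fails. Take $\nu\equiv1$, a constant $\varrho$, and a process with $\sup_{t\ge T}|u_*(t)|<1$ for some $T$. Given $h$ with $|h|\le\delta$, solve
$$\dot y_1=y_2+h_1,\qquad\dot y_2=v+h_2,\qquad v=-(y_1-\tfrac12)-2y_2,\qquad y(T)=(\tfrac12,0).$$
The closed loop is exponentially stable, so $|y-(\frac12,0)|+|v|\le{\rm const}\cdot\delta$. Thus (C$_g$) holds for small $\delta$, even if the constraint is active at arbitrarily large times.
\end{example}

\subsection{Proof of the necessary optimality conditions}

We follow Section \ref{secproof}. Variations, pairs and Lemma \ref{step} are unchanged. Let $C_b$ be the space of bounded continuous functions on $\R_+$. We add the factor $C_b^l$ to $Y$. The set $\CC$ now consists of all $(c,y(0),h_\pi,\zeta)$ with
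$$c\ge c_\pi,\qquad w\zeta_j\ge\Gamma_j+\la G_j,y\ra\quad\text{on }\R_+,\quad j=1,\dots,l.$$
It is convex and contains $0$.

\paragraph{The origin is not interior.}
We repeat the proof of Lemma \ref{notint}. When removing a defect, we give the target point the new component $\zeta=0$. When lowering the cost, we use $\zeta_j\equiv-\eta$. The variation chosen in that step then satisfies $\Gamma_j+\la G_j,y\ra\le-(\eta-\varepsilon)w$. Since $\Gamma_j\le s\Gamma_j$, (A$_3$) and \eqref{better} give
\begin{align*}
\nu g_j(t,x_*+\bar z/\nu)&\le\Gamma_j+\la G_j,\bar z\ra+\mathfrak m(|\bar z|)|\bar z|\\
&\le sw\big(-\eta+\varepsilon+C_0C_2\varepsilon+C_2\mathfrak m(C_2s)\big).
\end{align*}
This is negative for small $\varepsilon$ and $s$. So the cheaper process satisfies \eqref{P4}, and $0\notin{\rm int}\,\overline\CC$.

\paragraph{Separation.}
Fix a continuous function $\zeta_0\ge0$ with support in $[0,T+1]$ that equals $C_0M+\delta$ on $[0,T]$. In the derivation of \eqref{coerc}, take $\tilde y$ from (C$_g$). Since $\Gamma_j\le w\Gamma_j$, the function $y=w\tilde y$ satisfies
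$$\Gamma_j+\la G_j,y\ra\le w(\zeta_0-\delta)\quad\text{on }\R_+.$$
So we may use the components $\zeta_0+\zeta_j$ with arbitrary $\|\zeta_j\|_\infty\le\delta$. For $\Lambda=(\lambda_0,\xi_0,P,Q_1,\dots,Q_l)$ this gives
$$\inf_\CC\Lambda\le(M+1)\bar L|\lambda_0|+M|\xi_0|+\sum_j|Q_j(\zeta_0)|-\frac\delta4\|P\|-\delta\sum_j\|Q_j\|.$$
The first three terms on the right are weak$^*$ continuous in $\Lambda$. The argument for \eqref{sep} therefore yields $\Lambda\ge0$ on $\CC$ with
\begin{equation}\label{nontriv}
|\lambda_0|+|\xi_0|+\sum_j|Q_j(\zeta_0)|>0.
\end{equation}
Increasing $c$ or $\zeta_j$ keeps a point in $\CC$, so $\lambda_0\ge0$ and $Q_j\ge0$.

\paragraph{The multipliers.}
By the Riesz theorem there are Radon measures $\mu_j\ge0$ on $\R_+$ with $Q_j(\zeta)=\int w\zeta\,d\mu_j$ for all continuous $\zeta$ of bounded support. Let $\chi:\R_+\to[0,1]$ be continuous with bounded support. The zero variation, with $\zeta_j=\chi\Gamma_j/w$ and the other components zero, gives $\int\chi\Gamma_j\,d\mu_j\ge0$. So $\mu_j$ is concentrated on $\{\Gamma_j=0\}$.

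Define $\psi$ by the linear integral equation
$$\psi(t)=\xi_0+\int_0^t\big(-A^\top\psi+\lambda_0\ell_z[s]\big)\,ds+\sum_j\int_{[0,t)}G_j\,d\mu_j.$$
Then $p=\nu\psi$ satisfies the equation in (b), and \eqref{nontriv} gives (a). For a Lipschitz function $y$ of bounded support use $\zeta_j=\la G_j,y\ra/w$. Both identities preceding \eqref{rep} acquire the same additional term $\sum_j\int\la G_j,y\ra\,d\mu_j$. Hence \eqref{rep} remains valid. The maximum condition follows as before, with $\zeta=0$.

\paragraph{The estimate.}
Take $y$ from (C$_g$) for $h=-\delta\psi/|\psi|$. On $[T,\infty)$ we have $\la G_j,y\ra\le-\delta$ almost everywhere with respect to $\mu_j$. So \eqref{diff} becomes the inequality of measures
$$d\la\psi,y\ra\le\big(2\lambda_0L-\delta|\psi|\big)\,dt-\delta\sum_jd\mu_j.$$
Hence \eqref{intest} holds with $\delta\sum_j\int_{[T,\infty)}\kappa\,d\mu_j$ added on the left. Likewise \eqref{point} holds with $C_0\sum_j\mu_j([\tau,\tau+1])$ added on the right. Together they give (c). The last assertion follows by convolution, as in Section \ref{secproof}.\hfill$\blacksquare$

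\section{Remarks}

The weight in the conclusion has to be the weight for which minimality is known. In \cite{T} a weak local minimum is defined by a uniform neighbourhood within $W^1_2(\R_+,\R^n;e^{-at})\times L_\infty$. The proof there uses the larger class of variations with $e^{-at}(x-x_*)\to0$. The difference matters.

\begin{example}\label{exliteral}
Minimize $\int_0^\infty e^{-t}u\,dt$ subject to $\dot x=x+u$, $x(0)=0$, $u\in\R$. Take $a=2$. The hypotheses of \cite[Theorem 3.1]{T} on the data hold along the zero process, with $q_0=1/2$. For $x\in W^1_2(\R_+,\R;e^{-2t})$ the cost equals $\lim e^{-t}x(t)=0$. So the zero process is a global minimum in that class. The variational inequality forces $p=\lambda_0e^{-t}$. Then $e^{2t}p^2\equiv\lambda_0^2$, and \eqref{natural} holds only for $(\lambda_0,p)=0$.
\end{example}

Thus \cite[Theorem 3.1]{T} has to be read as a statement on $(e^{-at},\varrho)$-local minima. In that form it is contained in Corollary \ref{source}(a) and (b). For $a'\le a/2$ the comparison processes in our proof stay in the Sobolev class of \cite{T}. So Corollary \ref{source}(a) with $a'=0$ applies to weak local minima as defined there. With $a'=a/2$ it gives \eqref{natural} for global minima in that class whenever $a/2\notin\Sigma$. In Example \ref{exliteral} we have $\Sigma=\{a/2\}$.

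The cost in \eqref{model} need not be differentiable in $u$. In the situation of Corollary \ref{source}(c), with $q=1$, this can be avoided. There $|F(t,0,u)|\le{\rm const}\cdot e^{-a't}$ on $V(t)$, and $\int e^{-a't}|\psi_*|\,dt\le\sum_kke^{-a'k}<\infty$. We may therefore replace the maximum in \eqref{model} by $\la\psi_*,F(t,0,u)\ra$ and keep an integrable majorant. The problem is then $C^1$ in the state and the control on the tube. The variational inequality for $\tilde u$ already forces $\psi=\lambda_0\psi_*$. So for $a'>0$ the condition $a'\notin\Sigma$ is also exact for the weak principle with such data and the conclusion $e^{a't}p\in L_1$.

Theorem \ref{char} is a statement about classes of problems with a common linearization. A single problem can satisfy the transversality conditions although (C) fails. The results of \cite{AV,Khlopin,T2} use different information on the cost and the dynamics, and they are not contained in Theorem \ref{main}.

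We do not claim that (C$_g$) is necessary in Theorem \ref{state}. Nor do we address the familiar degeneracy at $t=0$ when $x_0$ lies on the boundary of the constraints. However, (C$_g$) cannot be replaced by (C).

\begin{example}
Minimize $-\int_0^1e^tu\,dt$ subject to
$$\dot x=-x+\chi_{[0,1]}(t)u,\qquad x(0)=0,\qquad u\in\R,\qquad x(t)\le e^{-2t},$$
with $\nu\equiv\varrho\equiv1$. Condition (C) holds, and $L$ can be chosen with bounded support. For $t\ge1$ we have $x(t)=-e^{-t}J$. The constraint therefore forces $J\ge0$, and the zero process is optimal. The constraint is inactive at every finite time, so its measure on $\R_+$ vanishes. The remaining conditions give $p(t)=-\lambda_0e^t$, which is unbounded for every nontrivial multiplier.
\end{example}

\appendix
\section{Auxiliary results}

We use the following form of Lyapunov's convexity theorem \cite[Section 16.1]{Cesari}.

\begin{theorem}\label{lyap}
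Let $I$ be a bounded interval and $\Phi_0,\dots,\Phi_N\in L_1(I,\R^d)$. Let $\beta_0,\dots,\beta_N\ge0$ be measurable functions with sum $1$. Then there is a measurable partition $B_0,\dots,B_N$ of $I$ with
$$\sum_i\int_{B_i}\Phi_i\,dt=\int_I\sum_i\beta_i\Phi_i\,dt.$$
\end{theorem}

The next theorem goes back to Perron; see \cite{MS} and \cite[Lecture 3]{Coppel}. It is not used in the proofs of Theorems \ref{main}, \ref{char} and \ref{state}.

\begin{theorem}\label{perron}
Let $A$ be a bounded measurable matrix function. The equation $\dot y=A(t)y$ has an exponential dichotomy on $\R_+$ if and only if $\dot y=A(t)y+h(t)$ has a bounded solution on $\R_+$ for every $h\in L_\infty$. In that case a solution can be chosen with $\|y\|_\infty\le c\|h\|_\infty$, where $c$ is independent of $h$.
\end{theorem}

\begin{lemma}\label{mix}
Let $v$ be a measurable selection of $K$ on $[T,\infty)$, and let $\varepsilon>0$. Then there are controls $u_1,\dots,u_N$ with
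$$\Big|v(t)-\frac1N\sum_{i=1}^NF\big(t,0,u_i(t)\big)\Big|<\varepsilon\quad\text{a.e.\ on }[T,\infty).$$
\end{lemma}

\begin{proof}
Fix $N>2(n+1)C_0/\varepsilon$. By Carath\'eodory's theorem, $v(t)$ lies within $\varepsilon/2$ of a convex combination of $n+1$ of the vectors $F(t,0,\bar u_i(t))$. Round the coefficients up or down to multiples of $1/N$ with sum $1$. This changes the combination by at most $(n+1)C_0/N<\varepsilon/2$. So for almost every $t$ some $N$-tuple of the controls $\bar u_i$ satisfies the inequality. Enumerate these countably many tuples, and choose for each $t$ the first suitable one. This choice is measurable.
\end{proof}

\section{The dual form of the compensation condition}\label{appdual}

We assume (A$_0$)--(A$_2$) and use the notation \eqref{Edef}.

\begin{lemma}\label{dual}
Condition {\rm(C)} holds with the constants $T,\delta$ if and only if
\begin{equation}\label{dualineq}
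\delta\int_T^\infty|\psi|\,dt\le\int_T^\infty\E_0[\psi]\,dt
\end{equation}
for all Lipschitz functions $\psi$ with compact support in $(T,\infty)$.
\end{lemma}

\begin{proof}
Assume (C). For $h=-\delta\psi/|\psi|$, with $h=0$ where $\psi=0$, take $y$ with $|y|\le1$ and $\dot y=Ay+v+h$, $v(t)\in K(t)$. Then
$$0=\int\frac d{dt}\la\psi,y\ra\,dt=\int\big(\la\dot\psi+A^\top\psi,y\ra+\la\psi,v\ra-\delta|\psi|\big)\,dt\le\int\big(\E_0[\psi]-\delta|\psi|\big)\,dt.$$

Conversely, assume \eqref{dualineq}. Let $\mathscr K\subset L_\infty([T,\infty),\R^n)$ be the set of measurable selections of $K$. It is bounded and convex. It is weak$^*$ closed, because it is described by the inequalities $\la\xi,v(t)\ra\le S(t,\xi)$ a.e., for rational $\xi$. By \eqref{supp}, choosing measurably an index that nearly attains the supremum,
$$\sup_{v\in\mathscr K}\int\la\psi,v\ra\,dt=\int S(t,\psi)\,dt$$
for every smooth $\psi$ of compact support.

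The set of distributions $\dot y-Ay-v$ on $(T,\infty)$ with $\|y\|_\infty\le1$ and $v\in\mathscr K$ is a continuous linear image of a weak$^*$ compact convex set. So it is convex and compact in the weak$^*$ topology of distributions. Suppose that some $h$ with $\|h\|_\infty\le\delta$ lies outside it. Strict separation, by a test function that we write as $-\psi$, gives
$$-\int\la\psi,h\ra\,dt>\sup_{y,v}\int\big(\la\dot\psi+A^\top\psi,y\ra+\la\psi,v\ra\big)\,dt=\int\E_0[\psi]\,dt\ge\delta\int|\psi|\,dt.$$
This is impossible. Hence $h=\dot y-Ay-v$ for some such $y$ and $v$. The derivative of $y$ is then bounded, so $y$ has a Lipschitz representative. This proves (C).
\end{proof}

When (C) fails, its failure can be concentrated near a single unit interval.

\begin{lemma}\label{bump}
Suppose that {\rm(C)} fails. For all $T\ge0$ and $\beta\in(0,1]$ there are a Lipschitz function $\phi$ with compact support in $(T,\infty)$ and a measurable function $b$ with $|b|\le\beta$ such that
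$$[\phi]_\infty=1,\qquad\int_T^\infty\E_b[\phi]\,dt\le\beta.$$
Moreover,
\begin{equation}\label{bumpq}
\big[\E_0[\phi]\big]_q\le2\beta\,[\phi]_q\qquad\text{for all }1\le q\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{dual} there is a Lipschitz function $\psi$ with compact support in $(T,\infty)$ and
$$\int\E_0[\psi]\,dt<\frac{\beta^2}9\int|\psi|\,dt.$$
Put $\kappa_k(t)=e^{-\beta|t-k|}$. Then $\sum_{k\ge0}\kappa_k(t)\le1+2/\beta\le3/\beta$, and so
$$\sum_k\int\kappa_k\,\E_0[\psi]\,dt<\frac\beta3\sum_k\int_{I_k}|\psi|\,dt.$$
The strict inequality must hold for the terms of some single index $k$. As $\kappa_k\ge1/3$ on $I_k$, for this index
$$\int\kappa_k\,\E_0[\psi]\,dt<\beta\,[\kappa_k\psi]_\infty.$$
With $b=-\dot\kappa_k/\kappa_k$ we have $\E_b[\kappa_k\psi]=\kappa_k\E_0[\psi]$. So $\phi=\kappa_k\psi/[\kappa_k\psi]_\infty$ has the first two properties. Finally, $\E_0[\phi]\le\E_b[\phi]+\beta|\phi|$ and $[\phi]_q\ge[\phi]_\infty=1$ give \eqref{bumpq}.
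\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{AK} S.\,M. Aseev, A.\,V. Kryazhimskii: The Pontryagin maximum principle and optimal economic growth problems. Proc. Steklov Inst. Math. 257 (2007), 1--255.
\bibitem{AV} S.\,M. Aseev, V.\,M. Veliov: Another view of the maximum principle for infinite-horizon optimal control problems in economics. Russian Math. Surveys 74 (2019), 963--1011.
\bibitem{BCF} V. Basco, P. Cannarsa, H. Frankowska: Necessary conditions for infinite horizon optimal control problems with state constraints. Math. Control Relat. Fields 8 (2018), 535--555.
\bibitem{BS} J.\,M. Borwein, H.\,M. Str\'ojwas: Tangential approximations. Nonlinear Anal. 9 (1985), 1347--1366.
\bibitem{BDP} S. Bosi, D. Desmarchelier, N.-S. Pham: A note on first-order and transversality conditions in infinite-horizon continuous-time optimal control models. arXiv:2603.26256.
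\bibitem{Brammer} R.\,F. Brammer: Controllability in linear autonomous systems with positive controllers. SIAM J. Control 10 (1972), 339--353.
\bibitem{Brodskii} Yu.\,I. Brodskii: Necessary conditions for a weak extremum in optimal control problems on an infinite time interval. Math. USSR Sbornik 34 (1978), 327--343.
\bibitem{Cesari} L. Cesari: Optimization -- Theory and Applications. Springer, 1983.
\bibitem{Coppel} W.\,A. Coppel: Dichotomies in Stability Theory. Lecture Notes in Math. 629, Springer, 1978.
\bibitem{FK} T. Faulwasser, C.\,M. Kellett: On continuous-time infinite horizon optimal control -- dissipativity, stability and transversality. arXiv:2001.09601.
\bibitem{GSS} L. Gr\"une, M. Schaller, A. Schiela: Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. J. Differential Equations 268 (2020), 7311--7341.
\bibitem{Halkin} H. Halkin: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42 (1974), 267--272.
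\bibitem{IT} A.\,D. Ioffe, V.\,M. Tikhomirov: Theory of Extremal Problems. North-Holland, 1979.
\bibitem{Khlopin} D.\,V. Khlopin: Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092.
\bibitem{MS} J.\,L. Massera, J.\,J. Sch\"affer: Linear differential equations and functional analysis, I. Ann. of Math. 67 (1958), 517--573.
\bibitem{Michel} P. Michel: On the transversality condition in infinite horizon optimal problems. Econometrica 50 (1982), 975--985.
\bibitem{Mukhamadiev} E. Mukhamadiev: On the invertibility of functional operators in a space of functions bounded on the axis (Russian). Mat. Zametki 11 (1972).
\bibitem{Pickenhain} S. Pickenhain: Infinite horizon optimal control problems in the light of convex analysis in Hilbert spaces. Set-Valued Var. Anal. 23 (2015), 169--189.
\bibitem{Robinson} S.\,M. Robinson: Stability theory for systems of inequalities, II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), 497--513.
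\bibitem{SS} R.\,J. Sacker, G.\,R. Sell: A spectral theory for linear differential systems. J. Differential Equations 27 (1978), 320--358.
\bibitem{SeSy} A. Seierstad, K. Syds\ae ter: Optimal Control Theory with Economic Applications. North-Holland, 1987.
\bibitem{Smirnov} G. Smirnov: Lyapunov exponents and transversality conditions for an infinite horizon optimal control problem. IIASA Working Paper WP-90-036, 1990.
\bibitem{T} N. Tauchnitz: Schwache lokale Extrema in Steuerungsproblemen mit unendlichem Zeithorizont. arXiv:1510.04544, version of July 2018.
\bibitem{T2} N. Tauchnitz: Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints. arXiv:2007.09692.
\end{thebibliography}

\end{document}
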